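\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{^{\intercal}}

\title{On the amount of label smoothing needed for the existence of the maximum likelihood estimate in multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which soft labels guarantee that the maximum likelihood estimate for multi-class logistic regression exists. Nwaigwe and Rychlik showed that it is enough for every sample to give positive probability to every class. For an arbitrary pattern of zeros in the labels, we show that the largest feature dimension in which the estimate exists for almost all data lies between $\tau$ and $\min\{\tau+s,2\tau+1\}$. Here $\tau$ is the weak partition connectivity of the label supports and $s$ bounds their size. When $\tau>s$ the upper bound improves to $\tau+s-2$. For $s=2$ we obtain a necessary and sufficient condition in every dimension. For $s=3$ both $\tau$ and $\tau+1$ occur, and deciding between them is NP-hard. We also find the sharp distribution-free threshold for existence when the labels are random.
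\end{abstract}

\section{Introduction}

The maximum likelihood estimate (MLE) for logistic regression need not exist. Silvapulle \cite{silvapulle} and Albert and Anderson \cite{albert} showed that it is lost exactly when the data are completely or quasi-completely separated; see \cite{bn} for general exponential families. Their criterion is a linear program in the features and the labels together, and it does not tell us in advance which datasets are safe. One response is to assume a distribution for the features. For Gaussian features and two classes, Cand\`es and Sur \cite{candes} found a sharp phase transition for existence. The multi-class MLE with Gaussian features is analyzed in \cite{tan,asgari}.

Nwaigwe and Rychlik \cite{nr} gave a condition on the labels alone. They proved that if every entry of the target matrix $\T$ is positive, then the MLE exists for every data matrix. Soft labels, however, are often sparse. Examples are the votes of a few annotators, the largest few outputs of a teacher model, and next-token frequencies. Thrampoulidis \cite{thr} formulated strict separability for such labels, showed that it holds for full-rank data with more features than samples, and asked for sharper thresholds.

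In this work we extend the theorem of \cite{nr} to target matrices with any pattern of zeros, and we prove a converse. A single zero already permits some exceptional data matrix with no MLE. We therefore study the largest dimension $d(\T)$ in which the MLE exists for almost every data matrix. Suppose that $\T$ has a zero entry and at most $s$ positive entries in each column, where $s\ge2$. Our main result, Theorem~\ref{thm:main}, compares $d(\T)$ with a connectivity parameter $\tau$ of the zero pattern:
\[
\tau\le d(\T)\le\min\{\tau+s,\,2\tau+1\},
\qquad\text{and}\qquad d(\T)\le\tau+s-2\quad\text{if }\tau>s .
\]
For $s=2$ the labels form a graph on the classes. In dimension $D\ge4$ the MLE then exists for almost all data if and only if this graph has $D$ edge-disjoint spanning trees. We also settle $D\le3$, where planarity enters. For $s=3$ the bound $\tau+s-2$ is attained and computing $d(\T)$ is NP-hard, although $\tau$ is computable in polynomial time. For unbounded $s$ the ratio $d(\T)/\tau$ can be at least $4/3-o(1)$, so the additive term must grow with $s$. We do not know its best value for $s\ge4$.

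The lower bound rests on known linear algebra, namely Whiteley's theorem on liftings of generic pictures \cite{whiteley}. Closely related rank theorems appear in list decoding \cite{bgm,agglz}. We include a short proof, in the spirit of Lov\'asz's geometric Dilworth truncation \cite{lovasz}. Our main contribution is the converse. It requires solutions of Whiteley's equations that also satisfy a system of inequalities, and a dimension count alone does not provide these. The definition of $d(\T)$ is modeled on the maximum likelihood threshold of a Gaussian graphical model, which has likewise been compared with a bound from rigidity theory \cite{gross,blekherman,bernstein}.

\section{Notation and setup}

There are $C\ge2$ classes and $N$ samples. The data matrix $\X\in\R^{D\times N}$ has columns $x_n$. The columns of the target matrix $\T=[t_{in}]\in\R^{C\times N}$ are probability vectors, with supports $S_n=\{i:t_{in}>0\}$. For $\W\in\R^{C\times D}$ with rows $w_i$, the negative log-likelihood is
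\[
L(\W)=\sum_{n=1}^N\Big(\log\sum_{j=1}^C e^{w_j\cdot x_n}-\sum_{i=1}^C t_{in}\,w_i\cdot x_n\Big),
\]
and an MLE is a minimizer of $L$. We call $\W$ \emph{constant} if all its rows are equal. We call it a \emph{recession matrix} if
\begin{equation}\label{eq:rec}
w_i\cdot x_n\ge w_j\cdot x_n\qquad\text{for all $n$, all $i\in S_n$ and all $j$},
\end{equation}
and \emph{separating} if in addition at least one of these inequalities is strict. We use the following background facts.

\begin{enumerate}
\item The MLE exists if and only if there is no separating matrix (Lemma~\ref{lem:criterion} in the appendix). Thus existence depends on $\T$ only through the supports. The set of $\X$ with no MLE is semialgebraic, and hence measurable.
\item If $t_{jn}=0$, then some $\X$ has no MLE. Indeed, take $x_n\ne0$ orthogonal to the other columns, and let $w_j=-x_n$ be the only nonzero row of $\W$.
\item If $\X$ has a separating matrix, then so does every matrix obtained by appending a row to $\X$. One appends a zero column to $\W$.
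\end{enumerate}

\begin{definition}[Existence threshold]
We let $d(\T)\in\{0,1,\dots,\infty\}$ be the supremum of the $D\ge0$ such that the MLE exists for Lebesgue-almost every $\X\in\R^{D\times N}$.
\end{definition}

By the third fact, the MLE exists almost everywhere in dimension $D$ exactly when $D\le d(\T)$.

The supports form a hypergraph $H=(V;S_1,\dots,S_N)$ on the set $V$ of classes, with repeated edges allowed. Condition \eqref{eq:rec} makes sense for any hypergraph. For $U\subseteq V$, the restriction $H[U]$ has vertex set $U$ and edges $S_n\cap U$. Edges are nonempty except possibly in restrictions. We put
\[
e(U)=\sum_{n=1}^N\max\{|S_n\cap U|-1,\,0\},\qquad e(H)=e(V).
\]
For a partition $\cP$ of $V$, the quotient $H/\cP$ has the blocks as its vertices. Its $n$th edge $S_n/\cP$ is the set of blocks that meet $S_n$.

\begin{definition}[Connectivity and sparsity]
The \emph{weak partition connectivity} of $H$ (see, e.g., \cite{agglz}) is
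\[
\tau(H)=\Big\lfloor\min_{|\cP|\ge2}\frac{e(H/\cP)}{|\cP|-1}\Big\rfloor .
\]
For the hypergraph of $\T$ we write $\tau(\T)$ or just $\tau$. We say that $H$ is \emph{$k$-sparse} if $e(U)<k(|U|-1)$ whenever $|U|\ge2$.
\end{definition}

If $f(B)$ is the number of edges meeting $B$, then $\tau\ge k$ says that $\min_{\cP}\sum_{B\in\cP}(f(B)-k)\ge N-k$. Since $f$ is submodular, this can be tested in polynomial time \cite[Chapter~48]{schrijver}.

\section{Existence of the MLE}

We begin with the equalities contained in \eqref{eq:rec}. Let $A_n\subseteq\R^V$ be the space of vectors supported on $S_n$ whose entries sum to zero. Let $\Pi_n$ be the orthogonal projection onto it, and define
\[
M_\X:\R^{V\times D}\to\bigoplus_{n=1}^N A_n,\qquad M_\X\W=(\Pi_n\W x_n)_n .
\]
The target space has dimension $e(H)$. Matrices carry the Frobenius inner product.

\begin{definition}[Tied matrices and stresses]
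A matrix $\W$ is \emph{tied} if $M_\X\W=0$, that is, if $w_i\cdot x_n=w_j\cdot x_n$ whenever $i,j\in S_n$. A \emph{stress} is a family $a_n\in A_n$ with $\sum_n a_nx_n\tp=0$. We call $\X$ \emph{stress-free} if its only stress is zero.
\end{definition}

Every recession matrix is tied. The stresses form the kernel of the adjoint of $M_\X$, so $\X$ is stress-free exactly when $M_\X$ is onto.

\begin{definition}[Generic data]
We call $\X\in\R^{D\times N}$ \emph{generic} for $H$ if any $\min\{D,N\}$ of its columns are linearly independent and, for every restriction of every quotient of $H$, the rank of $M_\X$ is the largest attained on $\R^{D\times N}$.
\end{definition}

The non-generic matrices form a proper algebraic subset. Hence the generic ones form an open set of full measure. If $\X$ is generic for $H$, then it is generic for each quotient of $H$.

\begin{lemma}\label{lem:split}
Suppose that $M_\X$ has the largest possible rank. Let $\W$ be tied, and let $B$ be a block of the partition of $V$ by equal rows of $\W$. If $(a_n)$ is a stress, then setting all entries outside $B$ to zero gives another stress.
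\end{lemma}

\begin{proof}
Let $\mathbf Y\in\R^{D\times N}$ have columns $y_n$. The rank of $M_{\X+t\mathbf Y}$ is constant for small $t$. By Lemma~\ref{lem:kernel} there is a smooth curve $\W(t)$, tied for $\X+t\mathbf Y$, with $\W(0)=\W$. Differentiate the identity $\sum_n a_n\tp\W(t)(x_n+ty_n)=0$ at $t=0$. The term containing $\W'(0)$ vanishes because $(a_n)$ is a stress. This leaves $\sum_n a_n\tp\W y_n=0$. As $\mathbf Y$ is arbitrary, $\W\tp a_n=0$ for every $n$.

Choose $v\in\R^D$ so that $c=\W v$ has $c_i\ne c_j$ whenever $w_i\ne w_j$. The entries of $\operatorname{diag}(c)a_n$ sum to $v\tp\W\tp a_n=0$, so $(\operatorname{diag}(c)a_n)$ is again a stress. The space of stresses is therefore invariant under every polynomial in $\operatorname{diag}(c)$. The coordinate projection onto $B$ is such a polynomial.
\end{proof}

\begin{lemma}[Whiteley \cite{whiteley}]\label{lem:whiteley}
Let $\X\in\R^{D\times N}$ be generic for $H$.
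\begin{enumerate}
\item[(a)] If some tied matrix has pairwise distinct rows, then $H$ is $D$-sparse.
\item[(b)] If $e(U)\le D(|U|-1)$ for every nonempty $U\subseteq V$, then $\X$ is stress-free.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|U|\ge2$. By Lemma~\ref{lem:split}, a stress of $H[U]$ is a sum of stresses supported on single vertices. These vanish, since the entries of each $a_n$ sum to zero. So the tied matrices of $H[U]$ form a space of dimension $D|U|-e(U)$. This space contains the $D$-dimensional space of constant matrices and also a nonconstant matrix. Hence $e(U)<D(|U|-1)$.

(b) Suppose there is a nonzero stress, and choose one for which $U=\bigcup_n\operatorname{supp}a_n$ is minimal. By Lemma~\ref{lem:split} and minimality, every tied matrix of $H[U]$ is constant. The operator $M_\X$ of $H[U]$ thus has rank $D(|U|-1)$. It is not onto, so $e(U)>D(|U|-1)$, a contradiction.
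\end{proof}

\begin{corollary}\label{cor:quotient}
Let $\X\in\R^{D\times N}$ be generic and let $\W$ be separating. Then the partition $\cP$ by equal rows of $\W$ has at least two blocks, and $H/\cP$ is $D$-sparse.
\end{corollary}

\begin{proof}
A separating matrix is not constant, and its distinct rows form a tied matrix for $H/\cP$. Apply Lemma~\ref{lem:whiteley}(a).
\end{proof}

\begin{theorem}[Existence, arbitrary labels]\label{thm:exist}
Let $1\le r\le\tau(\T)$ and let $\X'\in\R^{r\times N}$ be generic. Then the MLE exists for $\X=\Phi\X'$, for every $D$ and every $\Phi\in\R^{D\times r}$. It is unique up to adding a matrix $\U$ such that all rows of $\U\X$ are equal. In particular, $d(\T)\ge\tau(\T)$.
\end{theorem}

\begin{proof}
If $\W$ is separating for $\X$, then $\W\Phi$ is separating for $\X'$. Corollary~\ref{cor:quotient} gives a partition with $e(H/\cP)<r(|\cP|-1)$, which contradicts $\tau\ge r$. Now apply Lemma~\ref{lem:criterion}.
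\end{proof}

If all entries of $\T$ are positive, then $\tau=N$. For $r=N$ the matrix $\X'$ is invertible, so every $\X$ has the form $\Phi\X'$. This case of Theorem~\ref{thm:exist} is the theorem of \cite{nr} for data of arbitrary rank.

\section{Nonexistence of the MLE}

We say that a hypergraph \emph{fails in dimension $D$} if every $\X$ in some nonempty open subset of $\R^{D\times N}$ has a nonconstant recession matrix. If a quotient of $H$ fails, then so does $H$, because we may give each class the row of its block.

\begin{lemma}\label{lem:fail}
If $\T$ has a zero entry and its hypergraph fails in dimension $D$, then there is a nonempty open set of $\X\in\R^{D\times N}$ with no MLE.
\end{lemma}

\begin{proof}
If $D\le N$, intersect the given open set with the dense open set of matrices of rank $D$. For these, a nonconstant recession matrix is separating. If $D>N$, take any $\X$ of rank $N$. We can then choose $\W$ so that the $n$th column of $\W\X$ is the indicator of $S_n$, and this $\W$ is separating.
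\end{proof}

Call a pair $(\W,\X)$ \emph{strict} if, for each $n$, the maximum of $w_i\cdot x_n$ is attained exactly for $i\in S_n$.

\begin{lemma}\label{lem:open}
Let $(\W_0,\X_0)$ be strict, with $\W_0$ nonconstant and $\X_0$ stress-free. Then every $\X$ near $\X_0$ belongs to a strict pair $(\W,\X)$ with $\W$ nonconstant.
\end{lemma}

\begin{proof}
The operator $M_\X$ is onto for $\X$ near $\X_0$. Let $\W$ be the orthogonal projection of $\W_0$ onto its kernel. Then $\W$ is tied, and $\W\to\W_0$ as $\X\to\X_0$ by Lemma~\ref{lem:kernel}. The remaining requirements are open conditions.
\end{proof}

Our aim is to construct such a pair for a sparse hypergraph. The difficulty is that the equations $M_\X\W=0$ may force the rows of $\W$ into special position. For instance, $D-1$ generic samples with support $\{1,2,3\}$ force $w_1,w_2,w_3$ onto a line, and three distinct collinear points are never in convex position. The next two lemmas show that $s-2$ additional dimensions remove every obstruction of this kind.

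\begin{lemma}\label{lem:dim}
Let $H$ be $k$-sparse, with $k\ge1$. Let $R\subseteq\R^{V\times D}$ be a nonzero subspace. For each $n$, let $R_n\subseteq R$ be a subspace whose matrices have all their columns in $A_n$. Then $\sum_n\dim R_n<k\dim R$.
\end{lemma}

\begin{proof}
Choose positive integers $p,q$ with $p/q<k$ and $q\,e(U)\le p(|U|-1)$ for all nonempty $U$. Repeat every edge of $H$ exactly $q$ times. By Lemma~\ref{lem:whiteley}(b), the new hypergraph has a stress-free data matrix in dimension $p$, with columns $y_{n,l}$ for $1\le l\le q$.

The subspaces $R_n\otimes y_{n,l}$ of $R\otimes\R^p$ form a direct sum. Indeed, if $\sum_{n,l}\U_{n,l}\otimes y_{n,l}=0$ with $\U_{n,l}\in R_n$, then for each $j$ the $j$th columns of the $\U_{n,l}$ form a stress, and so vanish. It follows that $q\sum_n\dim R_n\le p\dim R$.
\end{proof}

We call $\W$ \emph{nondegenerate} if, for every $n$, the points $(w_i)_{i\in S_n}$ are affinely independent.

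\begin{lemma}\label{lem:nondeg}
Let $k\ge1$ and $s\ge2$ be integers. Suppose that $H$ is $k$-sparse, its edges have size at most $s$, and $D\ge k+s-2$. Then some stress-free $\X\in\R^{D\times N}$ has a nondegenerate tied matrix.
\end{lemma}

\begin{proof}
Since $D\ge k$, Lemma~\ref{lem:whiteley}(b) shows that the open set $\Omega$ of stress-free matrices is nonempty. The map $(\W,\X)\mapsto M_\X\W$ is a submersion where $\X\in\Omega$. Hence
\[
\mathcal I=\{(\W,\X):\X\in\Omega,\ M_\X\W=0\}
\]
is a nonempty smooth manifold. Its tangent space at $(\W,\X)$ is given by
\begin{equation}\label{eq:tangent}
a\tp(\dot\W x_n+\W\dot x_n)=0\qquad\text{for all $n$ and all }a\in A_n .
\end{equation}
Put $K_n(\W)=\{a\in A_n:\W\tp a=0\}$ and $r_n=\dim K_n(\W)$. Nondegeneracy means that all $r_n$ vanish. Fix a point $(\W,\X)\in\mathcal I$ that minimizes $\sum_n r_n$. Each $r_n$ is upper semicontinuous, so each is constant on a neighborhood of this point in $\mathcal I$. At this point define
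\begin{align*}
E_n&=(\W\tp A_n)^\perp\subseteq\R^D,\\
R_n&=\operatorname{span}\{a\xi\tp:a\in K_n,\ \xi\in E_n\},\\
R&=\operatorname{span}\{ax_n\tp:1\le n\le N,\ a\in K_n\}.
\end{align*}

We claim that $R_n\subseteq R$. Let $\dot\W\in R^\perp$. For each $n$, the functional $a\mapsto-a\tp\dot\W x_n$ on $A_n$ vanishes on $K_n$. It therefore equals $a\mapsto(\W\tp a)\cdot\dot x_n$ for some $\dot x_n\in\R^D$. By \eqref{eq:tangent} there is a smooth curve $(\W(t),\X(t))$ in $\mathcal I$ through our point with $\W'(0)=\dot\W$.

As $r_n$ is constant for small $t$, Lemma~\ref{lem:kernel} extends any $a\in K_n$ to a smooth curve $a(t)\in K_n(\W(t))$. Differentiating $\W(t)\tp a(t)=0$ gives
\[
\dot\W\tp a=-\W\tp a'(0)\in\W\tp A_n .
\]
Thus $a\tp\dot\W\xi=0$ for all $\xi\in E_n$. We have shown that $R^\perp\subseteq R_n^\perp$, which proves the claim.

Whenever $r_n\ge1$, we have
\[
\dim E_n=D-(|S_n|-1-r_n)\ge D-s+2\ge k .
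\]
So $\dim R_n\ge kr_n$ for every $n$. If some $r_n$ were positive, then $R\ne0$, and Lemma~\ref{lem:dim} would give
\[
k\sum_n r_n\le\sum_n\dim R_n<k\dim R\le k\sum_n r_n .
\]
Hence all $r_n$ are zero.
\end{proof}

\begin{lemma}\label{lem:transfer}
Assume the hypotheses of Lemma~\ref{lem:nondeg}. Suppose also that there is a strict pair $(\W_*,\X_*)$ in dimension $D$ with $\W_*$ nonconstant and nondegenerate. Then $H$ fails in dimension $D$.
\end{lemma}

\begin{proof}
Fix $i_n\in S_n$. Let $B_n$ be the matrix with columns $w_i-w_{i_n}$ for $i\in S_n\setminus\{i_n\}$. Given $\Z\in\R^{D\times N}$ with columns $z_n$, let $\X(\W,\Z)$ have columns
\[
\det(B_n\tp B_n)\,z_n-B_n\operatorname{adj}(B_n\tp B_n)B_n\tp z_n ,
\]
read as $z_n$ when $|S_n|=1$. This is a polynomial map. For nondegenerate $\W$, its $n$th column is a positive multiple of the orthogonal projection of $z_n$ onto $(\W\tp A_n)^\perp$. As $\Z$ varies, $\X(\W,\Z)$ therefore runs through exactly the data matrices for which $\W$ is tied.

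By Lemma~\ref{lem:nondeg}, some minor of order $e(H)$ of $M_{\X(\W,\Z)}$ is a nonzero polynomial in $(\W,\Z)$. Now consider the set of $(\W,\Z)$ such that $\W$ is nonconstant and nondegenerate and $(\W,\X(\W,\Z))$ is strict. It is open, since the equalities in the definition of strictness hold automatically. It is nonempty because of $(\W_*,\X_*)$. So it contains a point at which the minor is nonzero, and Lemma~\ref{lem:open} applies there.
\end{proof}

\begin{corollary}\label{cor:fail}
Let $H$ have at least two vertices and edges of size at most $s$, where $s\ge2$. If
\[
D\ge\tau(H)+s-1\qquad\text{and}\qquad D\ge\min\{2s,\,|V|-1\},
\]
then $H$ fails in dimension $D$.
\end{corollary}

\begin{proof}
Let $k=\tau(H)+1$. By Lemma~\ref{lem:contract}, $H$ has a $k$-sparse quotient with at least two vertices. We may replace $H$ by this quotient. It remains to supply the strict pair for Lemma~\ref{lem:transfer}.

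If $D\ge|V|-1$, let the $w_i$ be the vertices of a simplex. Every nonempty set of vertices is then the set of maximizers of a linear functional.

If $D\ge2s$, we use the cyclic polytope \cite{gale}. Number the vertices $1,2,\dots$ and put $w_i=(i,i^2,\dots,i^D)$. Let $x_n$ list the coefficients of $t,\dots,t^D$ in $p_n(t)=-\prod_{i\in S_n}(t-i)^2$. Then $w_j\cdot x_n=p_n(j)-p_n(0)$ is largest exactly for $j\in S_n$. Nondegeneracy follows from the Vandermonde determinant.
\end{proof}

\section{Bounds on the threshold}

\begin{theorem}[Two-sided bound]\label{thm:main}
Suppose that $\T$ has a zero entry and at most $s$ positive entries in each column, where $s\ge2$. Then
\[
\tau\le d(\T)\le\min\{\tau+s,\ 2\tau+1\}.
\]
If $\tau+s-1\ge\min\{2s,C-1\}$, and in particular if $\tau>s$, then
\[
\tau\le d(\T)\le\tau+s-2 .
\]
In every dimension above the applicable upper bound, there is a nonempty open set of data matrices with no MLE.
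\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:exist}. By Lemma~\ref{lem:fail}, it suffices to show that $H$ fails in the dimensions concerned. The bound $\tau+s-2$ is immediate from Corollary~\ref{cor:fail}.

For the bound $2\tau+1$, take $\cP$ with $e(H/\cP)<(\tau+1)(|\cP|-1)$. Let $\deg B$ count the edges that meet both the block $B$ and its complement. Since $j\le2(j-1)$ for $j\ge2$,
\[
\sum_{B\in\cP}\deg B\le2e(H/\cP)<2(\tau+1)|\cP| .
\]
Some block thus has $\deg B\le2\tau+1$. The quotient by $\{B,V\setminus B\}$ has two vertices and connectivity $\deg B$. By Corollary~\ref{cor:fail} with $s=2$, it fails for every $D\ge2\tau+2$.

Finally, if $\tau<s$ then $2\tau+1\le\tau+s$. If $\tau\ge s$, then Corollary~\ref{cor:fail} applies to every $D\ge\tau+s$.
\end{proof}

The number of positive entries of $\T$ is $N+e(H)$, and the hypothesis of \cite{nr} asks for all $NC$ of them. If $N\ge D(C-1)$, then $N+D(C-1)$ suffice for almost all data, with at most two in each column. One takes $D$ spanning trees on the classes and leaves the other labels one-hot. Conversely, if $\T$ has a zero entry and $D\ge2s$, then Corollary~\ref{cor:fail} shows that at least $N+(D-s+2)(C-1)$ are needed.

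\section{The threshold when $s=2$}

When $s=2$, the supports of size two form a multigraph $G$ on the classes. Let $G/\cP$ be the multigraph obtained by identifying each block to a point and deleting loops. By the theorem of Tutte and Nash-Williams \cite{tutte,nw}, $\tau$ is the largest number of edge-disjoint spanning trees in $G$.

\begin{theorem}[Exact criterion]\label{thm:two}
Suppose that $\T$ has a zero entry and at most two positive entries in each column. The MLE exists for almost every $\X\in\R^{D\times N}$ if and only if the following holds.
\begin{enumerate}
\item For $D=1$ or $D\ge4$: $G$ has $D$ edge-disjoint spanning trees.
\item For $D=2$: no quotient $G/\cP$ with $|\cP|\ge2$ is a subgraph of a simple cycle.
\item For $D=3$: no quotient $G/\cP$ with $|\cP|\ge2$ is both planar and $3$-sparse.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, sufficiency is Theorem~\ref{thm:exist}. Necessity follows from Lemma~\ref{lem:fail} and Corollary~\ref{cor:fail}. When $D=1$ and $G$ is disconnected, we apply the corollary to a two-block quotient with no crossing edge.

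Let $D\in\{2,3\}$, and suppose that a quotient of the stated kind exists. It is $D$-sparse in both cases. Its underlying simple graph is a subgraph of the graph of a $D$-dimensional polytope. For $D=2$ this is a polygon. For $D=3$, extend the graph to a maximal planar graph on at least four vertices. That graph is $3$-connected, and Steinitz's theorem \cite{ziegler} says that every simple $3$-connected planar graph is the graph of a $3$-polytope. Take the corresponding vertices of the polytope as the rows of $\W_*$. Each vertex and each edge of a polytope is the set of maximizers of a linear functional, which gives a strict pair. Lemma~\ref{lem:transfer} with $k=D$ and $s=2$ shows that the quotient fails.

Conversely, suppose that the MLE is absent on a set of positive measure. Then some generic $\X$ has a separating matrix. Let $\cP$ be as in Corollary~\ref{cor:quotient}, so that $G/\cP$ is $D$-sparse. Let $Q$ be the convex hull of the distinct rows $w_B$, $B\in\cP$. If some block $B$ has $\deg B<D$, then $\{B,V\setminus B\}$ gives a quotient of the required kind.

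Otherwise, each $w_B$ maximizes $D$ linearly independent functionals over $Q$, and so it is a vertex of $Q$. Also $|\cP|\ge3$ by sparsity, so $\dim Q\ge2$. If $D=2$, every edge of $G/\cP$ joins two maximizers of a nonzero functional. It is therefore a side of the polygon $Q$, and sparsity excludes repeated edges.

If $D=3$, every edge of $G/\cP$ is an edge of $Q$ or a diagonal of a two-dimensional face, possibly $Q$ itself. The sample belonging to a diagonal is normal to that face. No two columns of $\X$ are parallel, so each face carries at most one diagonal. Hence $G/\cP$ is planar.
\end{proof}

The two low dimensions really are exceptional. The graph $K_{3,3}$ has $\tau=1$, but it is $3$-edge-connected, so $d(\T)\ge2$. The graph $K_5$ has $\tau=2$ and is not planar. Its quotients with $4$, $3$ and $2$ blocks have at least $9$, $7$ and $4$ edges, so they are not $3$-sparse. Thus $d(\T)=3$ for $K_5$.

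\section{The threshold when $s>2$}

For $s=3$ and $\tau\ge4$, Theorem~\ref{thm:main} leaves two possible values for $d(\T)$. Unless $\mathrm P=\mathrm{NP}$, no criterion checkable in polynomial time can distinguish them.

\begin{theorem}[Three classes per sample]\label{thm:hard}
Among target matrices with $s=3$, both $d(\T)=\tau$ and $d(\T)=\tau+1$ occur for every value $\tau\ge4$. Deciding which of the two holds is NP-hard.
\end{theorem}

\begin{proof}
We reduce from vertex cover \cite{karp}. Let $\Gamma$ be a simple graph with $\nu$ vertices, $m\ge1$ edges and no isolated vertex. Let $0\le k\le\nu$ and $D\ge\max\{k+2,5\}$. The classes are $b$, $z$, and the pairs $(v,f)$ with $f$ an edge of $\Gamma$ and $v\in f$. The supports are:
\begin{enumerate}
\item $\{i\}$, once for each class $i$;
\item $\{b,(u,f),(v,f)\}$, repeated $D-1$ times, for each edge $f=uv$;
\item for each vertex $v$, the $\deg_\Gamma v$ edges of a path that starts at $z$ and runs through the classes $(v,f)$, $f\ni v$;
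\item $\{b,z\}$, repeated $D-k-1$ times.
\end{enumerate}

First, $\tau=D-1$. We have $C=2m+2$ and $e(H)=D(C-1)-k-1$, so $\tau<D$. In any partition, each block other than $\{z\}$ and the block of $b$ contributes at least $D-1$ to $e(H/\cP)$ through the supports of type 2. If $\{z\}$ is a block, types 3 and 4 contribute at least $\nu+D-k-1\ge D-1$ more. Hence $\tau=D-1$, and $d(\T)\in\{D-1,D\}$.

For a set $Y$ of vertices of $\Gamma$, define a partition $\cP_Y$ as follows. One block is $\{z\}$. One consists of $b$ and all $(v,f)$ with $v\in Y$. For each edge $f\not\subseteq Y$ there is a block $\{(v,f):v\in f\setminus Y\}$. Let $q$ be the number of these last blocks, and let $\phi(Y)$ be the number of edges disjoint from $Y$. Since $\sum_{v\notin Y}\deg_\Gamma v=q+\phi(Y)$, we get
\begin{equation}\label{eq:count}
\begin{split}
e(H/\cP_Y)&=(D-1)q+\big(q+\phi(Y)+|Y|\big)+(D-k-1)\\
&=D(|\cP_Y|-1)+|Y|+\phi(Y)-k-1 .
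\end{split}
\end{equation}

Suppose that $Y$ is a vertex cover with $|Y|\le k$. The edges of $H/\cP_Y$ have size at most two, and \eqref{eq:count} gives $\tau(H/\cP_Y)<D$. By Corollary~\ref{cor:fail} and Lemma~\ref{lem:fail}, $d(\T)<D$.

Conversely, suppose that $d(\T)<D$. Take a generic $\X$, a separating $\W$, and $\cP$ as in Corollary~\ref{cor:quotient}. The three rows belonging to a support of type 2 lie on a line, because their differences are orthogonal to $D-1$ independent columns. If they were distinct, then \eqref{eq:rec} for the type 1 sample of the middle class would make that sample orthogonal to the line too. This would give $D$ dependent columns. So no support meets three blocks.

Let $B_0$ be the block of $b$. By sparsity, at most $D-1$ supports meet both $B_0$ and a given block $B\ne B_0$. If $(v,f)\in B$, these must be exactly the type 2 supports of $f$. Consequently $B$ contains neither $z$ nor any $(u,f')$ with $f'\ne f$, and no neighbor of $(v,f)$ on its path lies in $B_0$.

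It follows that, for each $v$, either all or none of the classes $(v,f)$ lie in $B_0$. Let $Y$ be the set of $v$ for which all do. Moreover $z\notin B_0$, since otherwise every path would lie in $B_0$ and $|\cP|=1$. Together these facts give $\cP=\cP_Y$. Sparsity and \eqref{eq:count} now give $|Y|+\phi(Y)\le k$. Adding to $Y$ one end of each uncovered edge yields a vertex cover of size at most $k$.

Thus $d(\T)=\tau$ if and only if $\Gamma$ has a vertex cover of size at most $k$. With $D=k+5$ the reduction is polynomial. Taking $\Gamma$ to be a single edge and $k\in\{0,1\}$ gives both values for every $D\ge5$.
\end{proof}

We next show that the difference $d(\T)-\tau$ is not bounded independently of $s$.

\begin{theorem}[Large supports]\label{thm:large}
For all large $D$ there is a target matrix with a zero entry such that $d(\T)\ge D$ and $\tau\le(3/4+o(1))D$.
\end{theorem}

\begin{proof}
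Put $h=\lfloor D/2\rfloor+2$. Let $g\ge3$ be the least integer with $g-2\sqrt g-1\ge D-h$, so that $g=(1/2+o(1))D$. Let $m$ be a power of two that is sufficiently large in terms of $D$. The classes are the $h$-element subsets $F$ of $\{1,\dots,m\}$, and their number $C=\binom mh$ is even.

By \cite{mss}, there is a $g$-regular bipartite multigraph $G$ on the classes whose second largest adjacency eigenvalue is at most $2\sqrt{g-1}$. Evaluating the adjacency form on the indicator of a nonempty set $U$ shows that the average degree inside $U$ is at most $g|U|/C+2\sqrt g$. So if $|U|\le C/g$, some vertex of $U$ has at least $D-h$ edges leaving $U$.

For $n\le m$ let $S_n=\{F:n\in F\}$, and add one sample for each edge of $G$. The partition into singletons gives
\[
\tau\le\frac{hC-m+gC/2}{C-1}\le h+\frac g2=\Big(\frac34+o(1)\Big)D .
\]
Let $\X\in\R^{D\times N}$ be generic and let $\W$ be a recession matrix. We show that $\W$ is constant, which gives $d(\T)\ge D$.

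Put $\theta_n=\max_F w_F\cdot x_n$ for $n\le m$. Take $J\subseteq\{1,\dots,m\}$ with $|J|=D+2$. There is a nontrivial relation $\sum_{n\in J}c_n(x_n,\theta_n)=0$. At most one $c_n$ is zero, by genericity. After a change of sign, at most $\lfloor D/2\rfloor+1$ are positive. So some class $F$ contains every $n\in J$ with $c_n\ge0$. The numbers $\theta_n-w_F\cdot x_n$ are nonnegative, vanish for $n\in F$, and satisfy
\[
\sum_{n\in J}c_n(\theta_n-w_F\cdot x_n)=0 .
\]
Hence they vanish on all of $J$. Letting $J$ range over the sets containing $\{1,\dots,D\}$, we obtain a single vector $w$ with $\theta_n=w\cdot x_n$ for all $n\le m$. Subtracting $w$ from every row, we may assume that all $\theta_n$ are zero.

Let $U=\{F:w_F\ne0\}$ and $Q=\operatorname{conv}\{0,x_1,\dots,x_m\}$. For $F\in U$, the set $Q\cap w_F^\perp$ is a face of $Q$. It contains $x_n$ for each $n\in F$, and it contains at most $D-1$ of the points $x_n$ in all. By the upper bound theorem \cite{ziegler}, a polytope in $\R^D$ with at most $m+1$ vertices has $O_D(m^{\lfloor D/2\rfloor})$ faces. Each face accounts for at most $2^D$ classes. Thus $|U|=O_D(m^{h-2})$ uniformly in $\X$ and $\W$, and $|U|\le C/g$ for large $m$.

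Suppose that $U$ is nonempty, and pick $F\in U$ with at least $D-h$ edges leaving $U$. The row $w_F$ is orthogonal to the samples of those edges and to the $h$ samples $x_n$, $n\in F$. These span $\R^D$, so $w_F=0$, a contradiction.
\end{proof}

\section{The threshold for random labels}

Now fix $C$, and let the supports $S_n$ be independent copies of a random nonempty set $S$ of classes. Put
\[
\kappa_*=\min_{|\cP|\ge2}\frac{\E|S/\cP|-1}{|\cP|-1}.
\]

\begin{theorem}[Distribution-free threshold]\label{thm:random}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D<\kappa_*N$. If the conditional law of $\X$ given $\T$ has a density, then the MLE exists with probability at least $1-C^C\exp(-2N(\kappa_*-D/N)^2)$.
\item[(b)] Let $N\to\infty$ and $D/N\to\kappa\in(\kappa_*,1)$. Let $g_n\in\R^D$ be standard Gaussian vectors, independent of each other and of $\T$. There are vectors $\mu_A\in\R^D$, indexed by sets $A$ of classes and depending on $N$, such that for $x_n=\mu_{S_n}+g_n$ the probability that the MLE exists tends to zero.
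\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each of the at most $C^C$ partitions, $e(H/\cP)/(|\cP|-1)$ is a sum of $N$ independent variables in $[0,1]$, each with mean at least $\kappa_*$. Hoeffding's inequality and a union bound show that $\tau\ge D$ with the stated probability. Apply Theorem~\ref{thm:exist}.

(b) Fix $\kappa'\in(\kappa_*,\kappa)$. Apply Lemma~\ref{lem:contract} with $k=\kappa'$ to the hypergraph in which each set $A$ has weight $\mathbb P(S=A)$. This gives a partition $\cP$ with $p\ge2$ blocks whose weighted quotient is $\kappa'$-sparse. By the law of large numbers, $H/\cP$ is $(D-p)$-sparse with probability tending to one. We condition on this event. For large $N$ we have $D<N$, so some edge of $H/\cP$ misses a block.

Put $\mu_A=(\beta\mathbf 1_{A/\cP},0)\in\R^p\times\R^{D-p}$. Dividing the first $p$ rows of $\X$ by $\beta$ does not affect existence. As $\beta\to\infty$, the rescaled matrix tends to the matrix $\X_0$ with columns $(\mathbf 1_{S_n/\cP},g_n')$, where $g'_n$ consists of the last $D-p$ entries of $g_n$.

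By Lemma~\ref{lem:whiteley}(b), the last $D-p$ rows of $\X_0$ are almost surely stress-free for $H/\cP$, and then so is $\X_0$. With $\W_0=[\,\mathbf I_p\ \ 0\,]$, the pair $(\W_0,\X_0)$ is strict. By Lemma~\ref{lem:open}, almost surely there is a separating matrix for all sufficiently large $\beta$. For each $N$ we may therefore choose a deterministic $\beta$ for which this has conditional probability at least $1-1/N$.
\end{proof}

For example, let $S$ be a uniformly random set of $s$ classes. The quantity $\E|S/\cP|-1$ is concave in $s$, because the chance that the next class drawn meets a new block is nonincreasing. It equals $0$ at $s=1$ and $|\cP|-1$ at $s=C$, and it is linear for the partition into singletons. Therefore
\[
\kappa_*=\frac{s-1}{C-1}.
\]
This interpolates between one-hot labels, which give no distribution-free guarantee, and the fully smoothed labels of \cite{nr}.

\appendix
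\section*{Appendix: some technical lemmas}

The first lemma is the classical criterion of \cite{silvapulle,albert,bn}, written for soft labels.

\begin{lemma}\label{lem:criterion}
The function $L$ has a minimizer if and only if there is no separating matrix. In that case the minimizers form a coset of $\cN=\{\U:\text{all rows of }\U\X\text{ are equal}\}$.
\end{lemma}

\begin{proof}
Let $y_n$ be the softmax of $\W x_n$, whose entries are all positive. If $\U$ is separating, with rows $u_j$, then the derivative of $L$ at $\W$ in the direction $\U$ is
\[
\sum_n\Big(\sum_j y_{jn}\,u_j\cdot x_n-\max_j u_j\cdot x_n\Big)<0 .
\]
This holds for every $\W$, so there is no minimizer.

Suppose that there is no separating matrix. We have
\[
L(\W)\ge\ell(\W):=\sum_{n,i}t_{in}\big(\max_j w_j\cdot x_n-w_i\cdot x_n\big)\ge0 .
\]
The function $\ell$ is continuous and positively homogeneous, and it vanishes only on $\cN$. So $L(\W)\ge c\|\W\|$ on $\cN^\perp$ for some $c>0$. As $L$ is invariant under $\cN$, it has a minimizer. The second derivative of $L$ in the direction $\U$ is the sum over $n$ of the variance of $\U x_n$ under $y_n$. It is positive for $\U\notin\cN$, which gives uniqueness modulo $\cN$.
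\end{proof}

\begin{lemma}\label{lem:kernel}
If a matrix depends smoothly on parameters and has constant rank, then the orthogonal projection onto its kernel depends smoothly on them.
\end{lemma}

\begin{proof}
Locally, a fixed set of rows forms a basis $B$ of the row space. The projection is $I-B\tp(BB\tp)^{-1}B$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $k>0$. If $e(H/\cP)<k(|\cP|-1)$ for some $\cP$, then $H$ has a $k$-sparse quotient with at least two vertices. The same holds when edges are counted with nonnegative weights.
\end{lemma}

\begin{proof}
Choose a partition that satisfies the inequality and has the fewest blocks. It has at least two, since one block would give $0<0$. Merging a set $U$ of at least two blocks lowers $|\cP|$ by $|U|-1$ and lowers $e(H/\cP)$ by $e(U)$, computed in $H/\cP$. If $e(U)\ge k(|U|-1)$, the merged partition would still satisfy the inequality, contrary to our choice.
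\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{albert} A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika} 71, 1984.
\bibitem{agglz} O. Alrabiah, Z. Guo, V. Guruswami, R. Li and Z. Zhang. Random Reed--Solomon codes achieve list-decoding capacity with linear-sized alphabets. arXiv:2304.09445.
\bibitem{asgari} K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\bibitem{bn} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{bernstein} D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{blekherman} G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.} 61, 2019.
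\bibitem{bgm} J. Brakensiek, S. Gopi and V. Makam. Generic Reed--Solomon codes achieve list-decoding capacity. \emph{STOC}, 2023.
\bibitem{candes} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 2020.
\bibitem{gale} D. Gale. Neighborly and cyclic polytopes. \emph{Proc. Sympos. Pure Math.} 7, 1963.
\bibitem{gross} E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 2018.
\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{lovasz} L. Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}. Academic Press, 1977.
\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018.
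\bibitem{nw} C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{nr} D. Nwaigwe and M. Rychlik. On the existence of the maximum likelihood estimate and convergence rate under gradient descent for multi-class logistic regression. arXiv:2012.04576.
\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{silvapulle} M. J. Silvapulle. On the existence of maximum likelihood estimators for the binomial response models. \emph{J. Roy. Statist. Soc. B} 43, 1981.
\bibitem{tan} K. Tan and P. C. Bellec. Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. arXiv:2305.17825.
\bibitem{thr} C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. \emph{NeurIPS}, 2024. arXiv:2402.18551.
\bibitem{tutte} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.} 36, 1961.
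\bibitem{whiteley} W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{ziegler} G. M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
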